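\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\barRR}{\overline{\mathbb{R}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Capra Formulas\\ for the $\ell_0$ Pseudonorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a vector of $\RR^d$ is the size of its support.
Chancelier and De Lara associated a conjugacy, called Capra, with any source
norm on $\RR^d$, and computed the conjugate, the biconjugate and the
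subdifferentials of every function of the $\ell_0$ pseudonorm. We give a short,
self-contained proof of these formulas under their original assumptions. One
closed chain of inequalities yields the conjugate and the first expressions of
the biconjugate. The variational expressions follow from minimizing a quadratic
function over a compact convex set. No minimax theorem and no rule for the
conjugate of a supremum or of a sum is needed. The norm ratio lower bounds for
the $\ell_0$ pseudonorm are then obtained without any conjugacy.
\end{abstract}

\section{Introduction}

The \emph{$\ell_0$ pseudonorm}, or \emph{cardinality function}, assigns to a
vector of $\RR^d$ the size of its support. It is the basic measure of sparsity,
but its Fenchel biconjugate vanishes identically. Chancelier and De Lara
overcame this by dividing the scalar product by the norm of the primal vector,
for the Euclidean norm in~\cite{Hidden} and for an arbitrary norm
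in~\cite{CDL}. The resulting coupling is called Capra (constant along primal
rays).

The main result of~\cite{CDL} is a set of formulas for the Capra-conjugate, the
Capra-biconjugate and the Capra-subdifferentials of $\varphi\circ\ell_0$
\cite[Propositions~4.4, 4.5 and~4.7]{CDL}. They are expressed with the
coordinate-$k$ norms, which generalize the $k$-support norms of~\cite{AFS}.
Their proof rests on a study of these norms and of their unit balls, on
one-sided linear couplings~\cite{Hidden}, and on a formula of minimax type for
the conjugate of a supremum \cite[Corollary~2.8.11]{Zalinescu}. The later papers
known to us either build on these formulas \cite{Variational,Best,LeFranc} or
carry the method over to functions of the support~\cite{Support} and of the
rank~\cite{Rank}.

In this paper, we prove the three propositions from the definitions. The
saving is largest for the biconjugate, where we reverse the direction of the
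computation. Instead of conjugating a maximum of norms, we start from the
minimization problem that should come out. The pairs (vector, cost) that it
allows form a compact convex subset of $\RR^{d+1}$, and maximizing a linear
function over this set returns the Capra-conjugate at once. It remains to
recover the lower boundary of the set from these maxima, which takes one
first-order optimality condition (Lemma~\ref{lem:floor}).

The formulas are due to Chancelier and De Lara, and we keep three of their
devices: perturbing zero components, shrinking weights to pass from balls to
spheres, and squeezing inequalities to identify subgradients. Conjugates over a
ball and over its sphere are also compared in \cite[Proposition~5]{Best}. The
link between the conjugate of a maximum and a convex hull is classical
\cite[Theorem~16.5]{Rock70}. Lemma~\ref{lem:floor} is a special case of the
Fenchel--Moreau theorem, and we prove it by the equally classical quadratic
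penalty~\cite{Moreau,McShane}. Our contribution is the shorter route.

We proceed in the following order. Sect.~\ref{sec:norms} presents the
coordinate-$k$ norms and the two properties that we need.
Sect.~\ref{sec:capra} contains the main result
(Propositions~\ref{pr:conj}, \ref{pr:biconj} and~\ref{pr:subdiff}).
Sect.~\ref{sec:ratio} treats the norm ratio lower bounds of~\cite{CDL}.
Appendix~\ref{sec:appendix} fixes notation for the Fenchel conjugacy.

\section{The $\ell_0$ pseudonorm and the coordinate-$k$ norms}
\label{sec:norms}

Notation is set in \S\ref{sec:notation}, and the coordinate-$k$ norms are the
subject of \S\ref{sec:coordinate}.

\subsection{Notation and background on norms}
\label{sec:notation}

\paragraph{The $\ell_0$ pseudonorm.}
Let $d\geq1$, and write $\ic{r,s}=\{r,\ldots,s\}$. For $x\in\RR^d$, we put
$\supp(x)=\{i : x_i\neq0\}$ and $\ell_0(x)=|\supp(x)|$. The characteristic
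function $\delta_A$ equals $0$ on the set $A$ and $+\infty$ elsewhere. A minimum
over the empty set is $+\infty$.

\paragraph{Dual norms.}
The dual of a norm $\|\cdot\|$ on $\RR^d$ is
$\|y\|_\star=\max_{\|x\|\leq1}\ps{x}{y}$. We use the standard fact that a norm
is the dual of its dual (a proof is included after Lemma~\ref{lem:floor}).

\paragraph{Source norm.}
From now on, $\|\cdot\|$ is an arbitrary norm on $\RR^d$, the \emph{source
norm}. Its \emph{normalization mapping} is given by $n(x)=x/\|x\|$ for
$x\neq0$, and $n(0)=0$.

\subsection{Definition and properties of the coordinate-$k$ norms}
\label{sec:coordinate}

\begin{definition}[{\cite[Definition~3.2]{CDL}}]
For $k\in\ic{0,d}$, let
\begin{equation}
  \|y\|_{(k),\star}=\max_{\ell_0(x)\leq k}\ps{n(x)}{y},
  \qquad\forall y\in\RR^d.
  \label{eq:def}
\end{equation}
For $k\geq1$, this is the \emph{dual coordinate-$k$ norm}, and its dual norm
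$\|\cdot\|_{(k)}$ is the \emph{coordinate-$k$ norm}.
\end{definition}

For $k=0$, the function~\eqref{eq:def} is zero. For $k\geq1$, it is a norm
because $n(x)$ ranges over a symmetric compact set that spans $\RR^d$.
In~\cite{CDL}, the same maximum is taken in two stages, over $|K|\leq k$ and
over $\supp(x)\subset K$; the inner stage is the dual of the restriction of the
source norm to the vectors supported in~$K$.

We write $\Ball_{(k)}$ and $\Sph_{(k)}$ for the unit ball and sphere of
$\|\cdot\|_{(k)}$, and $\Ball_{(k),\star}$ for the unit ball of
$\|\cdot\|_{(k),\star}$. With $\Ball_{(0)}=\Sph_{(0)}=\{0\}$, duality of norms
reads
\begin{equation}
  \max_{u\in\Ball_{(k)}}\ps{u}{y}=\|y\|_{(k),\star},
  \qquad\forall k\in\ic{0,d}.
  \label{eq:ball}
\end{equation}
The functions~\eqref{eq:def} are nondecreasing in~$k$ and the last one is
$\|\cdot\|_\star$, so that
\begin{equation}
  \|\cdot\|_{(1)}\geq\cdots\geq\|\cdot\|_{(d)}=\|\cdot\|.
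  \label{eq:monotone}
\end{equation}

\begin{proposition}
\label{pr:norms}
For all $x,y\in\RR^d$ and $k\in\ic{0,d}$, we have
\begin{subequations}
\begin{gather}
  \ell_0(x)=k\implies n(x)\in\Sph_{(k)},
  \label{eq:sphere}\\
  \sup_{\ell_0(x')=k}\ps{n(x')}{y}=\|y\|_{(k),\star}.
  \label{eq:curve}
\end{gather}
\end{subequations}
\end{proposition}

\begin{proof}
Both claims are clear for $k=0$, so let $k\geq1$.

\noindent$\bullet$
If $\ell_0(x)=k$, then $\ps{n(x)}{\cdot}\leq\|\cdot\|_{(k),\star}$
by~\eqref{eq:def}, that is, $\|n(x)\|_{(k)}\leq1$. The reverse inequality
follows from~\eqref{eq:monotone}.

\noindent$\bullet$
The inequality $\leq$ in~\eqref{eq:curve} is clear. Conversely, by symmetry,
the maximum in~\eqref{eq:def} is attained at some $x\neq0$. Replace
$k-\ell_0(x)$ of its zero components by $\varepsilon>0$. The new vector
$x^\varepsilon$ satisfies $\ell_0(x^\varepsilon)=k$, and
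$n(x^\varepsilon)\to n(x)$ as $\varepsilon\to0$.
\end{proof}

\section{The Capra formulas for functions of the $\ell_0$ pseudonorm}
\label{sec:capra}

After recalling the coupling in \S\ref{sec:coupling}, we compute conjugates in
\S\ref{sec:conj}, biconjugates in \S\ref{sec:biconj} and subdifferentials in
\S\ref{sec:subdiff}.

\subsection{The Capra coupling}
\label{sec:coupling}

\begin{definition}[{\cite[\S4.1]{CDL}}]
The \emph{Capra coupling} is $c(x,y)=\ps{n(x)}{y}$. The
\emph{Capra-conjugate}, \emph{Capra-biconjugate} and
\emph{Capra-subdifferential} of a function
$f:\RR^d\to\barRR=[-\infty,+\infty]$ are
\begin{subequations}
\begin{align}
  f^{c}(y)&=\sup_{x\in\RR^d}\big[\ps{n(x)}{y}-f(x)\big],
  \label{eq:c-conj}\\
  f^{cc'}(x)&=\sup_{y\in\RR^d}\big[\ps{n(x)}{y}-f^c(y)\big]
             =(f^c)^\star\big(n(x)\big),
  \label{eq:c-biconj}\\
  \partial_cf(x)&=\big\{y\in\RR^d : f^c(y)=\ps{n(x)}{y}-f(x)\big\},
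  \label{eq:c-subdiff}
\end{align}
\end{subequations}
where $\star$ is the Fenchel conjugacy. The function $f$ is
\emph{Capra-convex} if $f^{cc'}=f$.
\end{definition}

The coupling is finite, so none of these differences is ambiguous.

\subsection{Capra-conjugates}
\label{sec:conj}

With a function $\varphi:\ic{0,d}\to\barRR$, we associate three functions on
$\RR^d$:
\begin{subequations}
\begin{align}
  g_\varphi(y)&=\max_{j\in\ic{0,d}}\big[\|y\|_{(j),\star}-\varphi(j)\big],
  \label{eq:g}\\
  b_\varphi(u)&=\min\{\varphi(j) : u\in\Ball_{(j)}\}
   =\min_{j\in\ic{0,d}}\big[\delta_{\Ball_{(j)}}(u)\dotplus\varphi(j)\big],\\
  s_\varphi(u)&=\min\{\varphi(j) : u\in\Sph_{(j)}\}
   =\min_{j\in\ic{0,d}}\big[\delta_{\Sph_{(j)}}(u)\dotplus\varphi(j)\big].
\end{align}
\end{subequations}
Here $\dotplus$ is the upper addition, for which a sum is $+\infty$ as soon as
one term is $+\infty$. The next statement contains
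\cite[Proposition~4.4]{CDL}.

\begin{proposition}
\label{pr:conj}
For any source norm and any $\varphi:\ic{0,d}\to\barRR$,
\begin{equation}
  (\varphi\circ\ell_0)^c=s_\varphi^\star=b_\varphi^\star=g_\varphi.
  \label{eq:conj}
\end{equation}
\end{proposition}

\begin{proof}
For any $y\in\RR^d$, the following chain ends where it starts:
\begin{align*}
  g_\varphi(y)
  &=\max_{j\in\ic{0,d}}\ \sup_{\ell_0(x)=j}\big[\ps{n(x)}{y}-\varphi(j)\big]
   =(\varphi\circ\ell_0)^c(y)
   \tag{by~\eqref{eq:curve} and~\eqref{eq:c-conj}}\\
  &\leq s_\varphi^\star(y)
   \tag{as $s_\varphi(n(x))\leq\varphi(\ell_0(x))$ by~\eqref{eq:sphere}}\\
  &\leq b_\varphi^\star(y)
   \tag{as $b_\varphi\leq s_\varphi$}\\
  &=\max_{j\in\ic{0,d}}\ \max_{u\in\Ball_{(j)}}\big[\ps{u}{y}-\varphi(j)\big]
   =g_\varphi(y).
   \tag{by~\eqref{eq:ball}}
\end{align*}
Hence all its terms are equal.
\end{proof}

\subsection{Capra-biconjugates}
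\label{sec:biconj}

We come to \cite[Proposition~4.5]{CDL}. Below,
$\lambda=(\lambda_0,\ldots,\lambda_d)$ ranges over the simplex $\Delta_{d+1}$ of
nonnegative vectors with sum~$1$, and $z=(z^{(1)},\ldots,z^{(d)})$ ranges over
$(\RR^d)^d$. Sums without limits run over $j\in\ic{1,d}$. The proof uses
Lemma~\ref{lem:floor}, which comes right after it.

\begin{proposition}
\label{pr:biconj}
For any source norm and any $\varphi:\ic{0,d}\to\barRR$, the function
$L_\varphi=\big((\varphi\circ\ell_0)^c\big)^\star$ has the following
properties.
\begin{enumerate}
\item We have
\begin{equation}
  (\varphi\circ\ell_0)^{cc'}=L_\varphi\circ n
  \quad\text{and}\quad
  L_\varphi=g_\varphi^\star=b_\varphi^{\star\star}=s_\varphi^{\star\star}.
  \label{eq:biconj}
\end{equation}
\item If $\varphi$ is finite, then $L_\varphi$ is proper, convex and lower
semicontinuous and, for all $x\in\RR^d$,
\begin{equation}
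  L_\varphi(x)=\min\Big\{\sum_{j=0}^d\lambda_j\varphi(j) :
  \lambda\in\Delta_{d+1},\ x\in\sum\lambda_j\Ball_{(j)}\Big\}.
  \label{eq:balls}
\end{equation}
\item If $\varphi$ is finite and nonnegative, with $\varphi(0)=0$, then, for
all $x\in\RR^d$,
\begin{subequations}
\begin{align}
  L_\varphi(x)
  &=\min\Big\{\sum\lambda_j\varphi(j) :
    \lambda\in\Delta_{d+1},\ x\in\sum\lambda_j\Sph_{(j)}\Big\}
  \label{eq:spheres}\\
  &=\min\Big\{\sum\varphi(j)\|z^{(j)}\|_{(j)} :
    \sum z^{(j)}=x,\ \sum\|z^{(j)}\|_{(j)}\leq1\Big\},
  \label{eq:z}
\end{align}
\end{subequations}
and, for all $x\neq0$,
\begin{equation}
  (\varphi\circ\ell_0)^{cc'}(x)=\frac{1}{\|x\|}\,
  \min_{\substack{\sum z^{(j)}=x\\ \sum\|z^{(j)}\|_{(j)}\leq\|x\|}}
  \ \sum\varphi(j)\|z^{(j)}\|_{(j)}.
  \label{eq:variational}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1. This is~\eqref{eq:c-biconj}, together with the Fenchel conjugate
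of~\eqref{eq:conj}.

\medskip\noindent
2. Consider the compact convex set
\[
  P=\big\{(\lambda,z) : \lambda\in\Delta_{d+1},\
  \|z^{(j)}\|_{(j)}\leq\lambda_j\text{ for all }j\in\ic{1,d}\big\}.
\]
Its image $C\subset\RR^d\times\RR$ under the linear mapping
$(\lambda,z)\mapsto\big(\sum z^{(j)},\sum_{j=0}^d\lambda_j\varphi(j)\big)$ is
nonempty, compact and convex. Maximizing first in $z$, by~\eqref{eq:ball}, and
then in $\lambda$, we get
\[
  \max_{(u,t)\in C}\big[\ps{u}{y}-t\big]
  =\max_{\lambda\in\Delta_{d+1}}\sum_{j=0}^d
   \lambda_j\big[\|y\|_{(j),\star}-\varphi(j)\big]
  =g_\varphi(y).
\]
Lemma~\ref{lem:floor} gives $L_\varphi(x)=\min\{t : (x,t)\in C\}$. This
is~\eqref{eq:balls}, since $\|z^{(j)}\|_{(j)}\leq\lambda_j$ means
$z^{(j)}\in\lambda_j\Ball_{(j)}$. The function $L_\varphi$ is proper because
$C$ is nonempty and bounded. It is convex and lower semicontinuous as a
supremum of affine functions.

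\medskip\noindent
3. Given $(\lambda,z)\in P$, lower each $\lambda_j$ with $j\geq1$ to
$\|z^{(j)}\|_{(j)}$, and add the freed weight to $\lambda_0$. The point stays
in $P$, and its cost does not increase since $\varphi\geq0=\varphi(0)$. In the
minimum of Item~2, we may therefore require $\|z^{(j)}\|_{(j)}=\lambda_j$ for
all $j\geq1$. Writing this as $z^{(j)}\in\lambda_j\Sph_{(j)}$
gives~\eqref{eq:spheres}, and using it to eliminate $\lambda$
gives~\eqref{eq:z}. Finally, \eqref{eq:variational} is~\eqref{eq:z} at the
point $n(x)$, after multiplying the variables $z^{(j)}$ by $\|x\|$.
\end{proof}

\begin{lemma}
\label{lem:floor}
Let $C\subset\RR^d\times\RR$ be nonempty, compact and convex, and let
$h(y)=\max_{(u,t)\in C}[\ps{u}{y}-t]$. Then
\[
  h^\star(x)=\min\{t : (x,t)\in C\},\qquad\forall x\in\RR^d.
\]
\end{lemma}

\begin{proof}
Let $m\in\RR\cup\{+\infty\}$ be the right hand side. If $(x,t)\in C$, then
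$\ps{x}{y}-h(y)\leq t$ for all~$y$. Hence $h^\star(x)\leq m$.

Conversely, take a real number $r<m$. The compact set
$\{(u,t)\in C : t\leq r\}$ contains no point with $u=x$. So, for $\rho>0$ large
enough, and with $\|\cdot\|_2$ the Euclidean norm,
\[
  q(u,t):=t+\tfrac{\rho}{2}\|u-x\|_2^2>r,\qquad\forall(u,t)\in C.
\]
Let $(\bar u,\bar t)$ minimize $q$ over $C$, and put $y=\rho(x-\bar u)$. As $C$
is convex, the derivative of $q$ at $(\bar u,\bar t)$ towards any $(u,t)\in C$
is nonnegative, that is, $t-\bar t-\ps{u-\bar u}{y}\geq0$. This says that
$h(y)=\ps{\bar u}{y}-\bar t$. Therefore
\[
  h^\star(x)\geq\ps{x}{y}-h(y)=\bar t+\rho\|x-\bar u\|_2^2
  \geq q(\bar u,\bar t)>r.
\]
As $r<m$ was arbitrary, $h^\star(x)\geq m$.
\end{proof}

This proof uses nothing from the preceding sections. For $C=B\times\{0\}$,
where $B$ is the unit ball of a norm $N$, the lemma shows that $x\in B$ if and
only if $\ps{x}{\cdot}\leq N_\star$. This is the fact, quoted in
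\S\ref{sec:notation}, that a norm is the dual of its dual.

We also recover \cite[Corollary~4.6]{CDL}.

\begin{corollary}
The functions $\delta_{\{\ell_0\leq k\}}$, $k\in\ic{0,d}$, are all
Capra-convex if and only if the coordinate-$k$ norms are strictly decreasingly
graded, that is,
\[
  \ell_0(x)\leq k\iff\|x\|_{(k)}=\|x\|,
  \qquad\forall x\in\RR^d,\ \forall k\in\ic{1,d}.
\]
\end{corollary}

\begin{proof}
For $\varphi=\delta_{\ic{0,k}}$, we have $g_\varphi=\|\cdot\|_{(k),\star}$.
By~\eqref{eq:ball} and Lemma~\ref{lem:floor} with $C=\Ball_{(k)}\times\{0\}$,
we get $L_\varphi=\delta_{\Ball_{(k)}}$. The Capra-biconjugate of
$\delta_{\{\ell_0\leq k\}}$ is thus the characteristic function of
$\{x : n(x)\in\Ball_{(k)}\}$. This set is $\{0\}$ for $k=0$. For $k\geq1$, it
is $\{x : \|x\|_{(k)}=\|x\|\}$, by~\eqref{eq:monotone}.
\end{proof}

\subsection{Capra-subdifferentials}
\label{sec:subdiff}

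The \emph{normal cone} $N_A(u)$ to a closed convex set $A$ at $u\in A$ is the
set of those $y$ for which $u$ maximizes $\ps{\cdot}{y}$ over $A$. The last
part of the main result is \cite[Proposition~4.7]{CDL}.

\begin{proposition}
\label{pr:subdiff}
Consider any source norm and any $\varphi:\ic{0,d}\to\barRR$.
\begin{itemize}
\item At the origin,
\begin{equation}
  \partial_c(\varphi\circ\ell_0)(0)=\bigcap_{j\in\ic{1,d}}
  \big[\varphi(j)\dotplus(-\varphi(0))\big]\,\Ball_{(j),\star},
  \label{eq:subdiff0}
\end{equation}
where $\alpha\Ball_{(j),\star}$ stands for $\emptyset$ if
$-\infty\leq\alpha<0$, and for $\RR^d$ if $\alpha=+\infty$.
\item Let $x\neq0$ and $l=\ell_0(x)$. The set
$\partial_c(\varphi\circ\ell_0)(x)$ is $\RR^d$ if $\varphi(l)=-\infty$ or
$\varphi\equiv+\infty$. It is empty if $\varphi(l)=+\infty$ and
$\varphi\not\equiv+\infty$. If $\varphi(l)$ is finite, it consists of the
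vectors $y$ such that
\begin{equation}
  y\in N_{\Ball_{(l)}}\Big(\frac{x}{\|x\|_{(l)}}\Big)
  \quad\text{and}\quad
  l\in\argmax_{j\in\ic{0,d}}\big[\|y\|_{(j),\star}-\varphi(j)\big].
  \label{eq:subdiff}
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Let $x,y\in\RR^d$ and $l=\ell_0(x)$. By~\eqref{eq:def} and~\eqref{eq:g},
\[
  \ps{n(x)}{y}-\varphi(l)\ \leq\ \|y\|_{(l),\star}-\varphi(l)
  \ \leq\ g_\varphi(y).
\]
By~\eqref{eq:c-subdiff} and~\eqref{eq:conj}, we have
$y\in\partial_c(\varphi\circ\ell_0)(x)$ exactly when both inequalities are
equalities.

\noindent$\bullet$
Let $x=0$. The first equality always holds. The second one means that
$\|y\|_{(j),\star}-\varphi(j)\leq-\varphi(0)$ for all $j\geq1$. This inequality
is equivalent\footnote{Both inequalities hold if $\varphi(j)=+\infty$ or
$\varphi(0)=-\infty$. Both fail in the other cases where $\varphi(j)$ or
$\varphi(0)$ is infinite.}
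to $\|y\|_{(j),\star}\leq\varphi(j)\dotplus(-\varphi(0))$,
whence~\eqref{eq:subdiff0}.

\noindent$\bullet$
Let $x\neq0$. If $\varphi(l)=-\infty$, the three terms are $+\infty$. If
$\varphi(l)=+\infty$, the first two are $-\infty$, and the third is $-\infty$
exactly when $\varphi\equiv+\infty$. If $\varphi(l)$ is finite, the two
equalities are the two conditions in~\eqref{eq:subdiff}. Indeed,
$n(x)=x/\|x\|_{(l)}$ by~\eqref{eq:sphere} and, by~\eqref{eq:ball}, the first
equality says that this point maximizes $\ps{\cdot}{y}$ over $\Ball_{(l)}$.
\end{proof}

\section{Norm ratio lower bounds without conjugacy}
\label{sec:ratio}

In \cite[Proposition~5.1]{CDL}, the following bounds are deduced from the
biconjugate formula and from a theorem on the conjugate of a sum.
Sect.~\ref{sec:norms} is enough to prove them. The dual norm is computed as is
usual for latent group norms; see~\cite{OB}.

\begin{proposition}
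Let $\varphi:\ic{0,d}\to\RR$ satisfy $\varphi(j)>\varphi(0)=0$ for all
$j\geq1$. The inf-convolution
\begin{equation}
  \|x\|_{(\varphi)}=\inf\Big\{\sum\varphi(j)\|z^{(j)}\|_{(j)} :
  \sum z^{(j)}=x\Big\}
  \label{eq:infconv}
\end{equation}
is a norm, with dual norm $\max_{j\in\ic{1,d}}\|\cdot\|_{(j),\star}/\varphi(j)$.
Equivalently, $\|x\|_{(\varphi)}$ is the maximum of $\ps{x}{\cdot}$ over the
dual unit ball $\bigcap_{j\in\ic{1,d}}\varphi(j)\Ball_{(j),\star}$. Moreover,
for all $x\neq0$,
\begin{equation}
  \frac{\|x\|_{(\varphi)}}{\|x\|}
  \leq\frac{1}{\|x\|}\,
  \min_{\substack{\sum z^{(j)}=x\\ \sum\|z^{(j)}\|_{(j)}\leq\|x\|}}
  \ \sum\varphi(j)\|z^{(j)}\|_{(j)}
  \leq\varphi\big(\ell_0(x)\big).
  \label{eq:ratio}
\end{equation}
\end{proposition}

\begin{proof}
The function~\eqref{eq:infconv} is finite, absolutely homogeneous and
subadditive. By~\eqref{eq:monotone}, it is at least
$\|x\|\min_{j\geq1}\varphi(j)$, so it is a norm. Its dual norm at $y$ is at
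most $\alpha\geq0$ if and only if
\[
  \sum\ps{z^{(j)}}{y}\leq\alpha\sum\varphi(j)\|z^{(j)}\|_{(j)},
  \qquad\forall z\in(\RR^d)^d.
\]
As the $z^{(j)}$ vary independently, this means that
$\|y\|_{(j),\star}\leq\alpha\varphi(j)$ for all $j\geq1$, which identifies the
dual norm and its unit ball.

The first inequality in~\eqref{eq:ratio} comes from dropping a constraint. For
the second, put $l=\ell_0(x)$, $z^{(l)}=x$, and $z^{(j)}=0$ for $j\neq l$.
Since $\|x\|_{(l)}=\|x\|$ by~\eqref{eq:sphere}, this choice is feasible and
costs $\varphi(l)\|x\|$.
\end{proof}

\section{Conclusion}

We have obtained the formulas of~\cite{CDL} for the Capra-conjugate, the
Capra-biconjugate and the Capra-subdifferentials of $\varphi\circ\ell_0$, for
every source norm and with no added assumption on~$\varphi$. What is specific
to the $\ell_0$ pseudonorm lies in Proposition~\ref{pr:norms}, and the convex
analysis lies in Lemma~\ref{lem:floor}. Table~\ref{tab:comparison} sets the
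ingredients of the two proofs side by side.

\begin{table}[htbp]
\centering\small
\begin{tabular}{||p{3cm}|p{7.4cm}|p{4.2cm}||}
\hline\hline
Result & Ingredients in~\cite{CDL} & Ingredients here\\
\hline\hline
Conjugate
& closure of the level curves on the sphere; one-sided linear
  couplings~\cite{Hidden}
& one perturbation and one closed chain\\
\hline
Ball and sphere biconjugates
& a separate computation with Fenchel conjugates
& the same chain\\
\hline
Variational formulas
& conjugate of a supremum \cite[Corollary~2.8.11]{Zalinescu}; support functions
  of Minkowski sums and their conjugates
& one quadratic minimization\\
\hline
Subdifferentials
& norms restricted to the support, introduced and then eliminated; gradedness,
  through closed convex hulls
& equality in two inequalities\\
\hline
Norm ratio bounds
& conjugate of a sum \cite[Propositions~15.3 and~15.5]{BC}; the variational
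  formula
& definition of a dual norm; one feasible point\\
\hline\hline
\end{tabular}
\caption{Ingredients of the original proof and of the present one}
\label{tab:comparison}
\end{table}

\appendix

\section{Background on the Fenchel conjugacy}
\label{sec:appendix}

The \emph{Fenchel conjugate} of $h:\RR^d\to\barRR$ is
$h^\star(y)=\sup_{x\in\RR^d}[\ps{x}{y}-h(x)]$, and
$h^{\star\star}=(h^\star)^\star$. A function is \emph{proper} if it never
equals $-\infty$ and is finite somewhere. It is \emph{closed convex} if it is
proper, convex and lower semicontinuous, or if it is one of the two constants
$\pm\infty$.

The Fenchel--Moreau theorem \cite[Theorem~5]{Rock74} states that
$h^{\star\star}$ is the largest closed convex function below~$h$. None of the
proofs above uses it. As in~\cite{CDL}, it allows one to
restate~\eqref{eq:biconj} in words: $L_\varphi$ is the largest closed convex
function below $b_\varphi$, and also below $s_\varphi$. Since the balls are
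nested, $b_\varphi$ equals $\min_{i\geq j}\varphi(i)$ on
$\Ball_{(j)}\setminus\Ball_{(j-1)}$. A comment within
\cite[Proposition~4.5]{CDL} gives this value as $\varphi(j)$, which presumes
that $\varphi$ is nondecreasing; the formulas themselves need no such
assumption.

\end{document}
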